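# Conditional sure screening by empirical likelihood with more conditioning variables than observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu and Lin (2017) established sure screening for conditional marginal empirical likelihood ratios, with a fixed conditioning set and under a linearity condition. We drop linearity and allow $\lambda n$ conditioning variables for any $\lambda$, with no sparsity among them and with unknown, well-conditioned covariance. For signals of size $n^{-\kappa}$, a modified ratio screens $\exp(n^\xi)$ candidates whenever $\xi<1-4\kappa/(1+\omega)$. The constant $\omega\in(0,1]$ is explicit, does not depend on the tails, and equals one for $\lambda\le1$. No procedure achieves a larger range. We also determine the exponent of the shortest list that has the sure screening property. For $\lambda>1$ there is a phase in which a list of polynomial length exists although the active predictor cannot be identified.

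**Keywords** Empirical likelihood · Sure screening · Conditioning set · Minimax lower bound

## 1 Introduction

When the number of predictors is exponential in the sample size $n$, an analysis usually begins with a screening step, which should discard most predictors and keep every active one. Fan and Lv (2008) and Fan and Song (2010) rank marginal estimates for this purpose, and Chang et al. (2013, 2016) rank marginal empirical likelihood ratios. A marginal ranking misses an active predictor whose correlation with the response is cancelled by other predictors. Barut et al. (2016) therefore adjust for a set $X_{\mathcal C}$ of predictors chosen in advance.

Hu and Lin (2017) combined these ideas. For each of $q$ candidates they compute the empirical likelihood ratio for the hypothesis $\mathbb E[\{X_j-\mathbb E(X_j|X_{\mathcal C})\}Y]=0$, taking the conditional mean to be linear. With signals of order $n^{-\kappa}$ and a threshold of order $n^{2\tau}$, their Theorem 3 bounds the probability of missing a given active predictor by $\exp(-Cn^{e})$. Here $e\le(1-2\kappa)\wedge\{(1/2-\kappa-\tau)\gamma\}$, and $\gamma$ is a tail index. Gaussian data have $\gamma=1$, and the accompanying size bound then needs $\log q=O(n^{1/6})$.

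That analysis keeps $d=|\mathcal C|$ fixed. Later conditional procedures, such as those of Xia and Li (2018) and Zhang et al. (2019), also use an unpenalized fit on the conditioning variables and so need $d<n$. Once the conditioning design has rank $n$, the residuals used by Hu and Lin are identically zero.

More is known about estimating one quantity in the presence of many dense covariates. Verzelen and Gassiat (2018) and Chen et al. (2024) examine the role of an unknown covariance. Kong and Valiant (2018) estimate explained variance for $d>n$ by polynomial approximation, and Hong et al. (2026) treat quadratic forms of the precision matrix. Lu (2026) studies the optimal rate for one linear functional in proportional dimension, where the root-$n$ rate can fail. We claim no novelty for the problem of a single coefficient.

In this paper we determine what screening can achieve when $d/n\to\lambda$ and $\log q=n^{\xi+o(1)}$. For $\lambda\le1$ we obtain every $\xi<1-2\kappa$, whatever the tail index. For $\lambda>1$, estimating all conditional covariances accurately gives the range $\xi<1-2\kappa/\omega$. Screening has the strictly larger range $\xi<1-4\kappa/(1+\omega)$ if the largest eigenvalue of the predictor covariance grows at most polynomially. The reason is that a candidate is hard to adjust only if it is correlated with $X_{\mathcal C}$. Such candidates are comparatively few, and they can be recognized. We prove that both ranges, and the length of the resulting list, are optimal in the exponent.

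Several tools are borrowed. The resolvent calculations follow Silverstein and Bai (1995) and Bai and Zhou (2008). Our weights are chosen by optimal recovery, as in Donoho (1994). Harmonic measure is the classical measure of stability in analytic continuation (Trefethen 2020). It is applied to ridge curves in arXiv:2612.50236, and Hegde et al. (2026) also extrapolate in a ridge penalty. Pseudo-observations in empirical likelihood go back to Chen et al. (2008) and Emerson and Owen (2009).

Section 2 defines the procedure, Sect. 3 gives its screening properties, and Sect. 4 shows that they are optimal. Section 5 discusses limitations. The proofs are in Sect. 6.

## 2 Conditional marginal empirical likelihood

### 2.1 The moment condition

We observe $n$ independent copies of $(X,Y)$, whose law may depend on $n$. The predictors are divided into a conditioning set $\mathcal C$ of size $d\ge1$ and a candidate set $\mathcal D$ of size $q$. Let $\mathcal A$ be the active set of a linear or generalized linear model, and let $s_{\mathcal{DA}}=|\mathcal D\cap\mathcal A|$. Write
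$$Z=X_{\mathcal C},\qquad \Sigma=\mathbb E ZZ^{\rm T},\qquad u_j=\mathbb E ZX_j,\qquad v=\mathbb E ZY.$$
With $\Sigma^+$ the Moore–Penrose inverse, the conditional signal of $j\in\mathcal D$ is
$$\alpha_j=\mathbb E\{(X_j-Z^{\rm T}\Sigma^+u_j)Y\}.$$
Under the linearity condition this is the quantity $\alpha_j$ of Hu and Lin (2017). We do not assume linearity, and the regression model enters only through conditions on the $\alpha_j$.

The total dependence between the two sets is measured by
$$\Lambda=\sum_{j\in\mathcal D}\|u_j\|^2\le d\,\|\Sigma\|\,\|\mathbb E X_{\mathcal D}X_{\mathcal D}^{\rm T}\|.$$
Here $\|\cdot\|$ is the Euclidean or operator norm. Thus $\Lambda$ is polynomial in $n$ under the eigenvalue condition of Fan and Lv (2008).

### 2.2 Centralization by extrapolated ridge regression

Suppose that, after a common rescaling of $Z$, the nonzero eigenvalues of $\Sigma$ lie in a known interval $[a,1]$, where $0<a<1$. Put
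$$T=\exp\sqrt{\log n},\qquad M=\lceil n/\log n\rceil,\qquad N=n-M.$$
Every fixed power of $T$ is $n^{o(1)}$. Trim the data by $\tilde Z_i=Z_i1(\|Z_i\|\le T\sqrt d)$ and $\tilde X_{ij}=X_{ij}1(|X_{ij}|\le T)$, and set
$$S=\frac1N\sum_{i\le N}\tilde Z_i\tilde Z_i^{\rm T},\qquad \hat u_j=\frac1N\sum_{i\le N}\tilde Z_i\tilde X_{ij},\qquad \check u_j=\frac1M\sum_{i>N}\tilde Z_i\tilde X_{ij}.$$

Let $\mathcal Z$ consist of the points $z\in n^{-1}(\mathbb Z+{\rm i}\mathbb Z)$ with $|z|\le T$ and $|{\rm Im}\,z|\ge1/T$. For $z\in\mathcal Z$ define
$$\hat b_j(z)=(S-z)^{-1}\hat u_j,\qquad \hat\zeta(z)=\frac{z}{1-N^{-1}{\rm tr}\,S(S-z)^{-1}}.$$
In a fixed direction, $\hat b_j(z)$ behaves like $\{\Sigma-\hat\zeta(z)\}^{-1}u_j$. We need the value at $\hat\zeta=0$, so we extrapolate. Given a budget $W\ge1$, let $(\hat w_z)$ be the solution of least Euclidean norm of the convex problem
$$\hat B=\min_{w\in\mathbb C^{\mathcal Z}:\ \sum|w_z|\le W}\ \max_{a\le\sigma\le1}\Big|\frac1\sigma-\sum_{z}\frac{w_z}{\sigma-\hat\zeta(z)}\Big|.\tag{1}$$
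The same weights serve for all $j$. Our estimate of $\Sigma^+u_j$ is $\hat b_j={\rm Re}\sum_z\hat w_z\hat b_j(z)$.

### 2.3 The screening rule

For $i>N$, let $g_{ij}$ be $(X_{ij}-Z_i^{\rm T}\hat b_j)Y_i$ clipped to $[-WT^6,WT^6]$, and let $\bar g_j$ be the mean of these $M$ values. To account for the variability of the first stage, append $M$ copies of each of the pseudo-observations $W$ and $-W$. In dual form (Owen 2001), the empirical likelihood ratio for a zero mean is
$$\hat l_j(0)=2\max_x\Big\{\sum_{i>N}\log(1+xg_{ij})+M\log(1-x^2W^2)\Big\}.$$

**Lemma 1** *We always have*
$$\frac{M\bar g_j^2}{6W^2T^{12}}\le\hat l_j(0)\le\frac{M\bar g_j^2}{2W^2}.$$

The extrapolation bias is at most proportional to $\|u_j\|$, whose square we estimate by $\hat r_j=\hat u_j^{\rm T}\check u_j$. For exponents $\tau>0$ and $\nu\ge0$ we select
$$\hat{\mathcal S}=\{j\in\mathcal D:\ \hat l_j(0)\ge n^{2\tau}\ \text{ or }\ \hat r_j>Tn^{-2\nu}\}.\tag{2}$$
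A candidate is thus discarded only if its ratio is small and its link with $Z$ is weak enough for that ratio to be trusted.

## 3 Sure screening properties

We assume that $\limsup d/n\le\lambda<\infty$, and that the following conditions hold with fixed positive constants.

**Condition 1** For some $\kappa\in[0,1/2)$, $\min_{j\in\mathcal D\cap\mathcal A}|\alpha_j|\ge c_0n^{-\kappa}$.

**Condition 2** The bound $\mathbb P(|V|>x)\le K_1\exp(-K_2x^{\gamma_0})$, $x>0$, holds for $V=Y$, for $V=X_j$ with $j\in\mathcal D$, and for $V=e^{\rm T}Z$ with $\|e\|=1$.

**Condition 3** (i) The nonzero eigenvalues of $\Sigma$ lie in $[a,1]$. (ii) ${\rm var}(Z^{\rm T}AZ)\le K_3n\|A\|^2$ for real symmetric $A$. (iii) For $\|e\|=1$, the sub-Gaussian norm of $e^{\rm T}\tilde Z$ is at most $K_3T$.

Condition 1 is that of Hu and Lin. They impose the tail bound on $Y$ and on the centralized predictors. Their linearity condition makes $X$ elliptical (Eaton 1986), so all standardized linear combinations of $X$ have the same law. Their assumptions therefore give Condition 2 whenever one centralized predictor has variance bounded away from zero.

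Parts (ii) and (iii) of Condition 3 are automatic for bounded $d$. For $d=O(n)$ they hold if $Z$ is $\Sigma^{1/2}$ times a vector of independent, standardized, uniformly sub-Gaussian variables. No form is assumed for the dependence of $X_j$ or $Y$ on $Z$.

Define $\omega=\omega(\lambda,a)=1$ for $\lambda\le1$. For $\lambda>1$ put $r=1-a$ and
$$\omega=\frac{J(1)}{J(\sqrt\lambda)},\qquad J(x)=\int_r^x\frac{dy}{\sqrt{y(y-r)(\lambda-ry)}}.\tag{3}$$
This function is continuous in $(\lambda,a)$, and $0<\omega<1$ for $\lambda>1$.

Below, $C$ denotes constants depending only on $\lambda$, the conditions and the fixed exponents. Statements hold for large $n$, uniformly in $j$ and in the distribution. In Lemmas 2–4 we fix $\tau\in(0,1/2)$ and $\omega'\in(0,\omega)$, take $1\le t\le n^{2\tau}$, and write $\epsilon=\sqrt{t/n}$.

**Lemma 2** *Let $\Psi(\zeta)=\zeta\{1+N^{-1}{\rm tr}\,\Sigma(\zeta-\Sigma)^{-1}\}$ and $z\in\mathcal Z$. We always have $\|\hat b_j(z)\|\le T^3$ and ${\rm Im}\,\hat\zeta(z)/{\rm Im}\,z\ge1$. Under Conditions 2 and 3, with probability at least $1-Ce^{-t}$,*
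$$|v^{\rm T}\hat b_j(z)-v^{\rm T}\{\Sigma-\hat\zeta(z)\}^{-1}u_j|+|z-\Psi(\hat\zeta(z))|\le T^C\epsilon.$$

**Lemma 3** *Under Conditions 2 and 3, with probability at least $1-n^Ce^{-t}$,*
$$\hat B\le CW^{-\omega'/(1-\omega')}+WT^C\epsilon.$$

**Lemma 4** *Under Conditions 2 and 3, for each $j\in\mathcal D$, with probability at least $1-n^Ce^{-t}$,*
$$|\bar g_j-\alpha_j|\le C\|u_j\|W^{-\omega'/(1-\omega')}+WT^C\epsilon,\qquad\big|\hat r_j-\|u_j\|^2\big|\le T^C\epsilon.$$

Call a triple $(\tau,\nu,\kappa')$ *admissible* if
$$\tau>0,\qquad0\le2\nu<\tfrac12-\tau,\qquad\kappa<\kappa'<\omega(\tfrac12-\tau)+(1-\omega)\nu.\tag{4}$$
For such a triple we use rule (2) with $W=n^{1/2-\tau-\kappa'}$. A given $\tau>0$ belongs to an admissible triple exactly when $2\tau<1-4\kappa/(1+\omega)$. One can take $\nu=0$ exactly when $2\tau<1-2\kappa/\omega$.

**Theorem 1** *Under Conditions 1–3, for every admissible triple,*
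$$\mathbb P\{\mathcal D\cap\mathcal A\subset\hat{\mathcal S}\}\ge1-s_{\mathcal{DA}}\exp\{-n^{2\tau-o(1)}\}.$$

To bound the size of the selected set, we use the same separation assumption as Hu and Lin.

**Theorem 2** *Assume Conditions 1–3, and suppose that $\max_{j\in\mathcal D\setminus\mathcal A}|\alpha_j|=O(n^{-\eta})$ for some $\eta>\kappa$. Consider admissible triples with $\kappa'<\eta$. Put $F(0)=0$, and $F(\nu)=\Lambda n^{2\nu}$ for $\nu>0$. Then*
$$\mathbb P\{|\hat{\mathcal S}\setminus\mathcal A|>F(\nu)\}\le q\exp\{-n^{2\tau-o(1)}\}.$$
*If $\hat{\mathcal S}_1$ and $\hat{\mathcal S}_2$ come from two such triples, then*
$$\mathbb P\{|(\hat{\mathcal S}_1\cap\hat{\mathcal S}_2)\setminus\mathcal A|>F(\nu_2)\}\le q\exp\{-n^{2\tau_1-o(1)}\}+F(\nu_1)\exp\{-n^{2\tau_2-o(1)}\}.$$

Suppose that $\log q\le n^\xi$. If $\xi<1-2\kappa/\omega$, the theorems give $\hat{\mathcal S}=\mathcal D\cap\mathcal A$ with probability tending to one, whatever $\Lambda$ is. For $d\le n$ this covers every $\xi<1-2\kappa$, and the tail index has disappeared from the range.

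If only $\xi<1-4\kappa/(1+\omega)$, all active predictors are still kept, together with at most $\Lambda\sqrt n$ others. For example, $\omega(2,1/2)\approx0.78$. With $2n$ conditioning variables, $a=1/2$ and $\kappa=1/4$, the two bounds on $\xi$ are about $0.36$ and $0.44$.

## 4 Optimality

Let $\mathcal G_n(\bar\Lambda)$ be the class of centered nonsingular Gaussian laws of $(X,Y)$ such that:

- the regression of $Y$ on $X$ has exactly one nonzero coefficient in $\mathcal D$, at an index $j^*$;
- $|\alpha_{j^*}|\ge n^{-\kappa}$, and all other $\alpha_j$ vanish;
- $aI\preceq\Sigma\preceq I$, all variances are at most one, and $\Lambda\le\bar\Lambda$.

These laws satisfy Conditions 1–3 uniformly, as well as the linearity condition. Let $m_n^*(\bar\Lambda)$ be the smallest $m$ for which some rule, selecting at most $m$ indices, selects $j^*$ with probability at least $1/2$ under every law in the class.

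**Theorem 3** *Let $d/n\to\lambda\in[0,\infty)$, $\log q=n^{\xi+o(1)}$ with $0<\xi<1$, and $0<\kappa<1/2$. Put $\kappa_*=(1+\omega)(1-\xi)/4$.*

*(a) For every fixed $\theta\ge0$ and large $n$,*
$$m_n^*(n^\theta)=\begin{cases}1,&\kappa<\kappa_*\wedge(\omega/2),\\ n^{\theta+(2\kappa-\omega)/(1-\omega)+o(1)},&\omega/2<\kappa<\kappa_*,\\ q^{1-o(1)},&\kappa>\kappa_*.\end{cases}$$

*(b) For large $n$, $m_n^*(\infty)=1$ if $\kappa<\omega(1-\xi)/2$, and $m_n^*(\infty)=q^{1-o(1)}$ if $\kappa>\omega(1-\xi)/2$.*

*The nontrivial upper bounds are attained by the rules of Theorem 2, with probability tending to one.*

The middle phase in (a) is present exactly when $\xi<(1-\omega)/(1+\omega)$, which requires $\lambda>1$. In that range the boundary for exact selection is $\kappa=\omega/2$ for every $\xi$. Exponential multiplicity then costs nothing in the signal exponent, and sure screening remains possible for weaker signals than selection allows.

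## 5 Discussion

Theorems 1–3 locate the limits of conditional screening for conditioning sets of any size proportional to $n$. They identify exponents only. Factors $n^{o(1)}$ and the boundary cases are left open. In particular, for fixed $d$ and very light tails, the miss bound of Hu and Lin can have exponent exactly $1-2\kappa$, whereas ours has any smaller exponent.

Our statistic differs from theirs, as it must when $d\ge n$, and empirical likelihood enters the analysis only through Lemma 1. Tuning requires $\kappa$ and bounds on the eigenvalues. The grid and truncation levels were chosen for the proofs, and we have not studied numerical performance. Condition 3(ii) excludes nondegenerate normal scale mixtures of full rank when $d\gg\sqrt n$. These would need a separate treatment.

## 6 Proofs

We first record a classical conformal map.

**Lemma 5** *Let $\lambda>1$, $r=1-a$ and $\Omega=\mathbb C\setminus([0,r]\cup[\lambda/r,\infty))$. There are $\varrho>1$ and an analytic function $\Phi$ on $\Omega$, real on $\Omega\cap\mathbb R$, such that*
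$$\varrho^{-1}<|\Phi|<\varrho,\qquad\Phi(\lambda/x)=1/\Phi(x),\qquad\Phi(1)=\varrho^{\omega-1}.$$
*Moreover, $|\Phi|=1$ on $|x|=\sqrt\lambda$, and $|\Phi(x)|\to1/\varrho$ as $x$ approaches $[0,r]$.*

*Proof* By the Schwarz–Christoffel formula, $J$ maps the upper half-plane onto a rectangle $(0,L)\times(0,L')$. The slits $[0,r]$ and $[\lambda/r,\infty]$ go to its left and right sides. Put $\Phi=\exp\{\pi(J-L/2)/L'\}$ and $\varrho=\exp\{\pi L/(2L')\}$. Then $\Phi$ is real on $\Omega\cap\mathbb R$ and extends to $\Omega$ by reflection.

The function $\log|\Phi|$ is the unique bounded harmonic function with boundary values $-\log\varrho$ and $\log\varrho$ on the two slits. The inversion $x\mapsto\lambda/\bar x$ exchanges the slits, so it reverses the sign of $\log|\Phi|$. Hence $|\Phi|=1$ on the circle and $J(\sqrt\lambda)=L/2$, which gives the value of $\Phi(1)$. Finally, $\Phi(x)\Phi(\lambda/x)=|\Phi(x)|^2=1$ on the circle, so $\Phi(x)\Phi(\lambda/x)=1$ throughout $\Omega$. □

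*Proof of Lemma 1* Since $\log(1+y)\le y$,
$$\hat l_j(0)\le2M\max_x(x\bar g_j-x^2W^2)=M\bar g_j^2/(2W^2).$$
All $3M$ values are bounded by $B=WT^6$. For the lower bound take $x=\bar g_j/(6B^2)$, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives $\hat l_j(0)\ge2M(x\bar g_j-3x^2B^2)=M\bar g_j^2/(6B^2)$. □

*Proof of Lemma 2* By Condition 2, the probabilities that $Z$ or $X_j$ is trimmed decay faster than every power of $n$. By Cauchy–Schwarz, trimming changes $\Sigma$ and $u_j$ by $O(1/n)$, and it changes $Z^{\rm T}AZ$ by $O(\|A\|)$ in $L^2$. Thus Condition 3(ii) also holds for $\tilde Z$, with another constant. We now omit tildes and the index $j$. By conjugation we may assume ${\rm Im}\,z>0$.

Let $Q=(S-z)^{-1}$ and $b=\hat b(z)$. Let $Q_i$ and $b_i$ be the same objects with observation $i$ replaced by zero. Put $\chi_i=Z_i^{\rm T}Q_iZ_i/N$ and $\beta_i=(1+\chi_i)^{-1}$, and let $G=(Z_i^{\rm T}Z_k/N)_{i,k\le N}$. The Sherman–Morrison formula gives
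$$\begin{gathered}QZ_i=\beta_iQ_iZ_i,\qquad Q_i-Q=\beta_iQ_iZ_iZ_i^{\rm T}Q_i/N,\\ b-b_i=\beta_iQ_iZ_i(X_i-Z_i^{\rm T}b_i)/N,\qquad\beta_i=1-Z_i^{\rm T}QZ_i/N=-z[(G-z)^{-1}]_{ii}.\end{gathered}\tag{5}$$
We have $\|Q\|,\|Q_i\|\le T$ and $|\beta_i|\le T^2$. The singular value decomposition gives
$$\|b\|,\|b_i\|\le T\sup_{y\ge0}\sqrt y/|y-z|\le T^3.$$

Set $m=N^{-1}{\rm tr}(G-z)^{-1}$. By (5), $\hat\zeta=-1/m$. Define $\bar\zeta=-1/\mathbb Em$. Both $m$ and $\mathbb Em$ are Stieltjes transforms of probability measures on $[0,\infty)$ with mean at most $T^2d/N$. By Cauchy–Schwarz and Jensen's inequality, any such transform satisfies
$${\rm Im}\,m\ge|m|^2\,{\rm Im}\,z,\qquad{\rm Im}\,m\ge{\rm Im}\,z/(|z|+T^2d/N)^2.$$
Thus $\hat\zeta$ and $\bar\zeta$ have imaginary part at least ${\rm Im}\,z$ and modulus at most $T^C$.

Since ${\rm Im}\,\chi_i={\rm Im}\,z\,\|Q_iZ_i\|^2/N$, (5) yields $|{\rm tr}\,A(Q_i-Q)|\le T\|A\|$. So $N^{-1}{\rm tr}\,AQ$ has bounded differences $2T\|A\|/N$. As $m-N^{-1}{\rm tr}\,Q$ is deterministic, McDiarmid's inequality gives
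$$|\hat\zeta-\bar\zeta|\le T^C\epsilon\tag{6}$$
with probability at least $1-4e^{-t}$.

Bounded differences also show that $\mathbb E(\chi_1|Q_1)$ has variance at most $CT^2/n$. Condition 3(ii), applied to the real and imaginary parts of $Q_1$, gives the same bound for ${\rm var}(\chi_1|Q_1)$. For an independent copy, $|\beta_1-\beta_1'|\le T^4|\chi_1-\chi_1'|$. Hence ${\rm var}(\beta_1)\le T^C/n$.

Write $\approx$ for equality up to $T^Cn^{-1/2}$ in norm, and put $\bar\beta=\mathbb E\beta_1=z/\bar\zeta$. The matrix $Q_1$ is independent of $(Z_1,X_1)$, and unit projections of $Z_1$ have bounded fourth moments. Testing against unit vectors and applying Cauchy–Schwarz, we obtain from (5) that $\mathbb EQ\approx\mathbb EQ_1$ and
$$\mathbb Eb=\mathbb E(\beta_1Q_1Z_1X_1)\approx\bar\beta(\mathbb EQ_1)u,\qquad\mathbb E(QS)=\mathbb E(\beta_1Q_1Z_1Z_1^{\rm T})\approx\bar\beta(\mathbb EQ_1)\Sigma.$$
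The identity $QS=I+zQ$ now gives $\bar\beta(\mathbb EQ_1)(\Sigma-\bar\zeta)\approx I$, so $\bar\beta\,\mathbb EQ_1\approx(\Sigma-\bar\zeta)^{-1}$. Together with $\bar\beta=1-N^{-1}{\rm tr}\,\mathbb E(QS)$, this proves
$$\mathbb Eb\approx(\Sigma-\bar\zeta)^{-1}u,\qquad z\approx\Psi(\bar\zeta).\tag{7}$$

It remains to control the fluctuation of $v^{\rm T}b$. Note that $\|u\|,\|v\|\le C$. By (5), $\Delta_i=v^{\rm T}(b-b_i)$ satisfies
$$N|\Delta_i|\le T^2|v^{\rm T}Q_iZ_i|\,(T+|Z_i^{\rm T}b_i|).$$
Given the other observations, both random factors have sub-Gaussian norm at most $T^C$. The conditional mean of $\exp(N|\Delta_i|/T^C)$ is therefore at most $2$, after enlarging $C$.

Let $\mathbb E_i$ denote expectation given the first $i$ observations. The martingale differences of $v^{\rm T}b$ are $D_i=(\mathbb E_i-\mathbb E_{i-1})\Delta_i$. Jensen's inequality gives $\mathbb E_{i-1}\exp(N|D_i|/T^C)\le4$. By Bernstein's inequality for martingales, $|v^{\rm T}(b-\mathbb Eb)|\le T^C\epsilon$ with probability at least $1-4e^{-t}$.

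Both $\Psi(\zeta)$ and $(\Sigma-\zeta)^{-1}$ are $CT^2$-Lipschitz on ${\rm Im}\,\zeta\ge1/T$. Combining the last bound with (6) and (7) proves the lemma. □

*Proof of Lemma 3* Choose $\lambda_1>\lambda\vee1$ with $\omega(\lambda_1,a)>\omega'$. For $0<\delta<a$ put
$$\begin{aligned}\Gamma&=\{\zeta:|\zeta-1|=\sqrt{\lambda_1},\ |{\rm Im}\,\zeta|\ge\delta\},\\ D&=\{\zeta:|\zeta-1|<\sqrt{\lambda_1},\ {\rm dist}(\zeta,[a,1])>\delta\}.\end{aligned}$$
Apply Lemma 5 with $\lambda_1$. The function $1+\log|\Phi(1-\zeta)|/\log\varrho$ is harmonic in $D$, equals $1$ on the circle, and equals $\omega(\lambda_1,a)$ at $0$. On the inner boundary it tends uniformly to zero as $\delta\to0$. The harmonic measure of the two omitted arcs also tends to zero, since it is at most their harmonic measure in the disc. We may thus fix $\delta$ so that $\Gamma$ has harmonic measure at least $\omega'$ in $D$, seen from $0$.

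For $0<h\le1$ define a seminorm on $C[a,1]$ by
$$p(f)=\inf\Big\{\Big\|f-\sum_kw_k(\cdot-\zeta_k)^{-1}\Big\|_\infty+h\sum_k|w_k|\Big\},$$
where the infimum runs over finite sums with $\zeta_k\in\Gamma$. Let $f_0(\sigma)=1/\sigma$. By the Hahn–Banach and Riesz theorems, there is a complex measure $\mu$ with $\int f_0\,d\mu=p(f_0)$ and $|\int f\,d\mu|\le p(f)\le\|f\|_\infty$ for all $f$.

The analytic function $\zeta\mapsto\int(\sigma-\zeta)^{-1}d\mu(\sigma)$ is bounded by $h$ on $\Gamma$ and by $1/\delta$ on $\bar D$. It equals $p(f_0)$ at $0$. The two-constants theorem (Ransford 1995, Sect. 4.3) bounds its log-modulus at $0$ by the average of the logarithms of these bounds under harmonic measure. Thus $p(f_0)\le h^{\omega'}/\delta$.

Choose $h$ so that $2h^{\omega'-1}/\delta=W$. We obtain nodes in $\Gamma$ and weights with
$$\sum_k|w_k|\le W,\qquad\Big\|f_0-\sum_kw_k(\cdot-\zeta_k)^{-1}\Big\|_\infty\le CW^{-\omega'/(1-\omega')}.\tag{8}$$
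If $W<2/\delta$, zero weights suffice for (8).

We now move these nodes to the available ones. Work on the event that Lemma 2 holds for all $z\in\mathcal Z$. Let $\sigma_i$ be the eigenvalues of $\Sigma$, and put $A(\zeta)=N^{-1}\sum_i\sigma_i^2/|\zeta-\sigma_i|^2$. Direct calculation gives
$${\rm Im}\,\Psi(\zeta)=\{1-A(\zeta)\}\,{\rm Im}\,\zeta,\qquad\frac{\Psi(\zeta')-\Psi(\zeta)}{\zeta'-\zeta}=1-\frac1N\sum_i\frac{\sigma_i^2}{(\zeta-\sigma_i)(\zeta'-\sigma_i)}.\tag{9}$$

Take $\zeta\in\Gamma$, say with ${\rm Im}\,\zeta>0$. Since $|\zeta-\sigma_i|\ge\sqrt{\lambda_1}-1+\sigma_i\ge\sqrt{\lambda_1}\,\sigma_i$, we have $A(\zeta)\le d/(N\lambda_1)\le1-1/C$. So $\Psi(\zeta)$ is bounded and has imaginary part at least $\delta/C$. Some $z\in\mathcal Z$ lies within $1/n$ of it.

For $\zeta'=\hat\zeta(z)$, Lemma 2 gives $|\Psi(\zeta')-\Psi(\zeta)|\le T^C\epsilon=o(1)$. Hence ${\rm Im}\,\Psi(\zeta')>0$, and $A(\zeta')<1$ by (9). By Cauchy–Schwarz, the quotient in (9) has modulus at least $1-\sqrt{A(\zeta)}\ge1/C$. Therefore $|\zeta'-\zeta|\le T^C\epsilon$. Replacing every node in (8) in this way produces a feasible point of (1) and adds at most $WT^C\epsilon$ to the error. □

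*Proof of Lemma 4* Since $u_j$ lies in the range of $\Sigma$, Lemma 2 and a union bound over $\mathcal Z$ give
$$|v^{\rm T}(\hat b_j-\Sigma^+u_j)|\le\|v\|\|u_j\|\hat B+WT^C\epsilon.$$
Condition on the first $N$ observations, and recall that $\|\hat b_j\|\le WT^3$. The variable $(X_j-Z^{\rm T}\hat b_j)Y$ has mean $\alpha_j-v^{\rm T}(\hat b_j-\Sigma^+u_j)$ and $L^2$ norm at most $CWT^3$. It is not clipped when $|X_j|,|Y|\le T$ and $|Z^{\rm T}\hat b_j|\le T\|\hat b_j\|$. By Condition 2 and Cauchy–Schwarz, clipping changes its mean by $O(W/n)$.

By Hoeffding's inequality, $\bar g_j$ is within $WT^6\sqrt{2t/M}$ of its conditional mean with probability at least $1-2e^{-t}$. The first assertion follows from Lemma 3 and $n/M\le T$.

For the second, put $\tilde u=\mathbb E\tilde Z\tilde X_j$. Unit projections of $\tilde Z\tilde X_j$ have sub-Gaussian norm at most $CT^2$. So a fixed unit projection of $\hat u_j-\tilde u$ or of $\check u_j-\tilde u$ is at most $T^C\epsilon$, with probability at least $1-2e^{-t}$. A $1/2$-net of the sphere with at most $5^d$ points gives $\|\hat u_j\|\le CT^2$ with the same probability. Now use
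$$\hat r_j-\|\tilde u\|^2=\hat u_j^{\rm T}(\check u_j-\tilde u)+\tilde u^{\rm T}(\hat u_j-\tilde u),$$
the independence of $\hat u_j$ and $\check u_j$, and $\|\tilde u-u_j\|=O(1/n)$. □

*Proof of Theorem 1* By (4), $W\ge1$. Choose $\omega'<\omega$ so that the last inequality of (4) holds with $\omega'$ in place of $\omega$. Equivalently,
$$\kappa'<\nu+(\tfrac12-\tau-\kappa')\,\omega'/(1-\omega').$$
Apply Lemma 4 with $t=n^{2\tau}T^{-C_1}$ and $C_1$ large, noting that $W\epsilon=n^{-\kappa'}T^{-C_1/2}$. For each $j$, outside an event of probability $\exp\{-n^{2\tau-o(1)}\}$,
$$\big|\hat r_j-\|u_j\|^2\big|\le n^{-2\nu},\qquad\text{and}\qquad|\bar g_j-\alpha_j|\le\tfrac12n^{-\kappa'}\ \text{ if }\ \|u_j\|^2\le2Tn^{-2\nu}.\tag{10}$$

Let $j$ be active and suppose that (10) holds. If $\|u_j\|^2>2Tn^{-2\nu}$, then $\hat r_j>Tn^{-2\nu}$. Otherwise $|\bar g_j|\ge c_0n^{-\kappa}/2$, and Lemma 1 gives $\hat l_j(0)\ge n^{2\tau+2(\kappa'-\kappa)}T^{-C}\ge n^{2\tau}$. In both cases $j\in\hat{\mathcal S}$. A union bound completes the proof. □

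*Proof of Theorem 2* The deterministic set $\mathcal L(\nu)=\{j:\|u_j\|^2>Tn^{-2\nu}/2\}$ has at most $F(\nu)$ elements. For $\nu=0$ this holds because $\|u_j\|\le C$.

Let $j\notin\mathcal L(\nu)$ be inactive, and suppose that (10) holds. Then $\hat r_j\le Tn^{-2\nu}$ and $|\bar g_j|\le n^{-\kappa'}$. Lemma 1 gives $\hat l_j(0)\le n^{2\tau}/2$, so $j\notin\hat{\mathcal S}$. A union bound proves the first assertion.

For the second, apply this argument with the first triple to the inactive indices outside $\mathcal L(\nu_1)$. Apply it with the second triple to those in $\mathcal L(\nu_1)\setminus\mathcal L(\nu_2)$. □

*Proof of Theorem 3* **Upper bounds.** For (b), take $\nu=0$ and $2\tau>\xi$.

For (a) with $\kappa<\kappa_*$, take an admissible first triple with $2\tau_1>\xi$. If $\kappa<\omega/2$, take $\nu_2=0$ and $\tau_2$ small. If $\kappa>\omega/2$, take $\nu_2$ slightly larger than
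$$\nu_*=\frac{\kappa-\omega/2}{1-\omega}<\frac14,$$
again with $\tau_2$ small. As $F(\nu_1)$ is polynomial in $n$, all error probabilities in Theorems 1 and 2 tend to zero. We cut the list at length $1+F(\nu_2)$, computed with $\Lambda=n^\theta$.

**Lower bounds.** We use the following standard reduction. Suppose that $j^*$ is uniform on $m$ indices, that the data have law $P_j$ when $j^*=j$, and that ${\rm KL}(P_j\|P_0)\le\Delta$ for a common law $P_0$. If the data were drawn from $P_0$ independently of $j^*$, a list of length $m_0<m$ would contain $j^*$ with probability at most $m_0/m$. Pinsker's and Fano's inequalities therefore bound its true success probability by
$$\min\Big\{\frac{m_0}m+\sqrt{\Delta/2},\ \frac{\Delta+\log2}{\log(m/m_0)}\Big\}.\tag{11}$$

For $\lambda\le1$, take $X$ standard normal and $Y=n^{-\kappa}X_{j^*}+\varepsilon/2$ with $\varepsilon\sim N(0,1)$. Then $m=q$ and $\Delta=2n^{1-2\kappa}$, and (11) gives the claim.

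From now on $\lambda>1$. Fix $\omega''>\omega$ and sequences $\rho,h\in(0,1]$. Put $k=\lceil n/\log n\rceil$ and $\vartheta=k/n$.

*Step 1: a function that is small on the sample spectrum.* Choose $a_1\in(a,1)$ with $\omega_1=\omega(\lambda,a_1)<\omega''$. Use Lemma 5 with $a_1$, and put $r=1-a_1$ and $c_*=(\lambda-r)(1-r)/r$.

The map $y=\lambda+1-x-\lambda/x$ sends $\Omega$ onto $\mathbb C\setminus(-\infty,-c_*]$ and identifies only $x$ with $\lambda/x$. It sends $1$ to $0$, and the circle $|x|=\sqrt\lambda$ onto $\mathcal K_0=[(\sqrt\lambda-1)^2,(\sqrt\lambda+1)^2]$. For an integer $\ell\ge1$, the formula
$$\phi(y)=\{\Phi(x)^\ell+\Phi(x)^{-\ell}\}/(2\varrho^\ell)$$
therefore defines an analytic function on the slit plane; the singularities at the two critical values are removable. It satisfies $|\phi|\le1$, $\phi(\bar y)=\overline{\phi(y)}$ and $\phi(0)\ge\varrho^{-\ell\omega_1}/2$.

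Put $\delta=1-\omega_1/\omega''$. Choose a compact interval $\mathcal K\subset(0,\infty)$ that contains $\mathcal K_0$ in its interior and on whose preimage $|\Phi|^{\pm1}\le\varrho^\delta$. Take the smallest $\ell$ with $\varrho^{-\ell(1-\delta)}\le h$. Then
$$\sup_{\mathcal K}|\phi|\le h,\qquad\phi(0)\ge h^{\omega''}/C.$$

By Fatou's theorem, $\psi(c)={\rm Im}\,\phi(-c+{\rm i}0)\in[-1,1]$ exists for almost all $c>c_*$. Cauchy's formula, with the contour collapsed onto the slit, gives
$$\pi c_*\,\frac{\phi(y)-\phi(0)}y=\int_{c_*}^\infty\frac{\psi(c)\,c}{c+y}\,\frac{c_*\,dc}{c^2}.$$
Approximate the integral by the average over $k$ independent draws $c_l$ from the density $c_*/c^2$. The error $e(y)$ and its derivative have second moments at most $C/k$ on $\mathcal K$. Since $\sup_{\mathcal K}e^2\le C\int_{\mathcal K}(e^2+e'^2)$, some realization has $\sup_{\mathcal K}e^2\le C/k$. Fix it, and set
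$$\psi_l=\psi(c_l),\qquad f(y)=\frac1n\sum_{l=1}^k\frac{\psi_lc_l}{c_l+y},\qquad\alpha_0=\vartheta\pi c_*\phi(0).$$
We have shown that
$$\alpha_0\ge\vartheta h^{\omega''}/C,\qquad\sup_{y\in\mathcal K}|\alpha_0+yf(y)|^2\le C\vartheta(h^2+1/n).\tag{12}$$

*Step 2: a prior for $\Sigma$.* Give the $n\times d$ design $\mathbf Z$ and vectors $V_1,\dots,V_k\in\mathbb R^d$ the joint density proportional to
$$\exp\Big\{-\frac12\|\mathbf Z\|_F^2-\frac12\sum_l\big(n\|V_l\|^2+\|\mathbf ZV_l\|^2/c_l\big)\Big\}.$$
In the rest of the proof, $S=\mathbf Z^{\rm T}\mathbf Z/n$ and $G=\mathbf Z\mathbf Z^{\rm T}/n$. Both conditional laws are Gaussian:

- Given the $V_l$, the rows of $\mathbf Z$ are independent $N(0,\Sigma)$, where $\Sigma^{-1}=I+\sum_lV_lV_l^{\rm T}/c_l$.
- Given $\mathbf Z$, the $V_l$ are independent $N(0,B_l/n)$, where $B_l=c_l(c_l+S)^{-1}\preceq I$.

Let $R=\sum_l\psi_lV_lV_l^{\rm T}$. We claim that, with probability tending to one,
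$${\rm spec}(G)\subset\mathcal K,\qquad\|R\|\le2\lambda,\qquad aI\preceq\Sigma\preceq I.\tag{13}$$

Write $\mathbf Z=\mathbf Z_0\Sigma^{1/2}$, with $\mathbf Z_0$ standard Gaussian and independent of the $V_l$. We have $P\preceq\Sigma\preceq I$, where $P$ projects onto the orthogonal complement of the $V_l$ and has rank $d-k$. The singular values of an $n\times d'$ standard Gaussian matrix with $d'\ge n$ lie in $[\sqrt{d'}-\sqrt n-x,\sqrt{d'}+\sqrt n+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Taking $d'=d-k$ and $d'=d$ proves the first claim.

Next, let a $d\times k$ matrix $A$ have independent centered Gaussian columns with covariances at most $H/n$, where $\|H\|\le C$. For a unit vector $x$, Gaussian concentration shows that $\|Ax\|$ exceeds $({\rm tr}\,H/n)^{1/2}+\delta'$ with probability at most $e^{-n\delta'^2/C}$. A $\delta'$-net of the sphere in $\mathbb R^k$ has $e^{o(n)}$ points. Hence
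$$\|A\|^2\le{\rm tr}\,H/n+o_p(1).$$
Applying this conditionally on $\mathbf Z$, with columns $V_l$ and $H=I$, proves the second claim.

With columns $V_l/\sqrt{c_l}$ and $H=(c_*+S)^{-1}$, the same bound gives
$$\|\Sigma^{-1}\|\le1+n^{-1}{\rm tr}(c_*+S)^{-1}+o_p(1).$$
As $\mathbf Z-\mathbf Z_0$ has rank at most $k=o(n)$, the normalized trace has the same limit as for $\mathbf Z_0$. By Marčenko and Pastur (1967), this limit is the positive root of $c_*x+x/(1+x)=\lambda$, namely $r/(1-r)$. So $\|\Sigma^{-1}\|\le1/a_1+o_p(1)$, and (13) follows.

*Step 3: two models.* Independently of the above, draw independent vectors $b_j\sim N(0,I_d/n)$, and draw $j^*$ uniformly from a set $\mathcal J\subset\mathcal D$ of size $m$. With independent standard normal errors $U_j$ and $\varepsilon$, put
$$X_j=\rho Z^{\rm T}b_j\,1(j\in\mathcal J')+U_j,\qquad Y=Z^{\rm T}Rb_{j^*}+\rho\alpha_0U_{j^*}+\varepsilon.$$
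In Model A we take $\mathcal J'=\mathcal J$. In Model B we take $\mathcal J'=\{j^*\}$.

Given the parameters, each is a Gaussian linear model whose only active candidate is $j^*$. We have $\alpha_{j^*}=\rho\alpha_0$, and the other $\alpha_j$ vanish. Since $\log q=o(n)$, $\max_j\|b_j\|^2\le2\lambda$ with probability tending to one. Dividing $Y$ and $X_{\mathcal D}$ by a fixed constant does not change the information in the data. After this division, with probability tending to one, all variances are at most one and
$$\alpha_{j^*}\ge\frac{\rho h^{\omega''}}{C\log n},\qquad\Lambda\le m\rho^2\ \text{ in Model A},\qquad\Lambda\le1\ \text{ in Model B}.\tag{14}$$

*Step 4: the information bound.* We work with the undivided data. Condition on $j^*$ and on a design $\mathbf Z$ with ${\rm spec}(G)\subset\mathcal K$. Write $b=b_{j^*}$. Let $\mathbf U$, $\mathbf X=\rho\mathbf Zb+\mathbf U$ and $\mathbf Y$ be the sample vectors of $U_{j^*}$, $X_{j^*}$ and $Y$.

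The variables $t_l=\sqrt n\,V_l^{\rm T}b/(b^{\rm T}B_lb)^{1/2}$ are independent standard normal and independent of $(b,\mathbf U)$. By Gaussian conditioning of each $V_l$ on $t_l$, the law of $\mathbf Y$ given $(b,\mathbf U,t_1,\dots,t_k)$ is $N(\mu,H)$, where
$$\begin{aligned}\mu&=\frac1n\sum_l\psi_lt_l^2\,\mathbf ZB_lb+\rho\alpha_0\mathbf U,\\ H&=I+\frac1{n^2}\sum_l\psi_l^2t_l^2\,\mathbf Z\{(b^{\rm T}B_lb)B_l-B_lbb^{\rm T}B_l\}\mathbf Z^{\rm T}.\end{aligned}$$
Let $\mathbf Y'$ instead have the conditional law $N(\mu_0,H_0)$, where
$$\mu_0=f(G)(\mathbf Zb-\rho G\mathbf U),\qquad H_0=I+\frac1{n^3}\sum_l\psi_l^2({\rm tr}\,B_l)\,\mathbf ZB_l\mathbf Z^{\rm T}.$$
The jointly Gaussian vectors $\mathbf Zb-\rho G\mathbf U$ and $\mathbf X$ have cross-covariance $\rho G-\rho G=0$. Also, $H_0$ depends only on $\mathbf Z$. Hence $\mathbf Y'$ is independent of $\mathbf X$.

Since $n^{-1}\sum_l\psi_l\mathbf ZB_l=f(G)\mathbf Z$,
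$$\mu-\mu_0=\frac1n\sum_l\psi_l(t_l^2-1)\mathbf ZB_lb+\rho\{\alpha_0I+Gf(G)\}\mathbf U.$$
All terms are orthogonal in $L^2$, and $\mathbb E\|\mathbf ZB_lb\|^2\le{\rm tr}\,G\le Cn$. By (12),
$$\mathbb E\|\mu-\mu_0\|^2\le C\vartheta(1+n\rho^2h^2).$$

For the covariances,
$$\begin{aligned}H-H_0={}&n^{-3}\sum_l\psi_l^2(t_l^2-1)({\rm tr}\,B_l)\,\mathbf ZB_l\mathbf Z^{\rm T}\\&+n^{-2}\sum_l\psi_l^2t_l^2(b^{\rm T}B_lb-n^{-1}{\rm tr}\,B_l)\,\mathbf ZB_l\mathbf Z^{\rm T}\\&-n^{-2}\sum_l\psi_l^2t_l^2\,\mathbf ZB_lbb^{\rm T}B_l\mathbf Z^{\rm T}.\end{aligned}$$
We have $\|\mathbf ZB_l\mathbf Z^{\rm T}\|_F\le Cn^{3/2}$, ${\rm var}(b^{\rm T}B_lb)\le C/n$ and $\mathbb E\|\mathbf ZB_lb\|^4\le Cn^2$. By orthogonality, the first sum has root mean square Frobenius norm at most $C\sqrt\vartheta$. By the triangle inequality, the corresponding bound for each of the other two is $C\vartheta$.

Because $H,H_0\succeq I$,
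$${\rm KL}\{N(\mu,H)\|N(\mu_0,H_0)\}\le\tfrac12\|\mu-\mu_0\|^2+\tfrac12\|H-H_0\|_F^2.$$
By data processing, the divergence of the law of $(\mathbf X,\mathbf Y)$ from the product law of $(\mathbf X,\mathbf Y')$ is at most
$$\Delta_A=C\vartheta(1+n\rho^2h^2).$$

Given $\mathbf Z$, the other candidate columns are independent of each other and of $(\mathbf X,\mathbf Y)$. In Model A, let $P_0$ keep the law of all candidate columns and replace the response by an independent copy of $\mathbf Y'$. This law does not depend on $j^*$, so (11) holds with $\Delta=\Delta_A$.

In Model B, let $P_0$ also make every candidate column $N(0,I)$. This adds ${\rm KL}\{N(0,I+\rho^2G)\|N(0,I)\}\le Cn\rho^4$. So (11) holds with $\Delta=\Delta_B=\Delta_A+Cn\rho^4$.

*Step 5: choice of parameters.* Average (11) over $\mathbf Z$. The events on which (13) or (14) fails contribute $o(1)$. Consequently, whenever (14) places the model in the relevant class, the worst-case success probability over that class is at most (11) plus $o(1)$.

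Below, $\xi'\in(0,\xi)$ is chosen close enough to $\xi$, and $\omega''$ close enough to $\omega$, that (14) gives $\alpha_{j^*}\ge n^{-\kappa}$.

- If $\kappa>\kappa_*$, use Model B with $m=q$ and $\rho=h=n^{-(1-\xi')/4}$. Then $\Delta_B=O(n^{\xi'})=o(\log q)$, so $m_n^*(n^\theta)=q^{1-o(1)}$.
- If $\kappa>\omega(1-\xi)/2$, use Model A with $m=q$, $\rho=1$ and $h=n^{-(1-\xi')/2}$. Then $\Delta_A=o(\log q)$, so $m_n^*(\infty)=q^{1-o(1)}$.
- If $\omega/2<\kappa<\kappa_*$, fix $0<\nu<\nu_*$, so that $\nu+\omega(1/2-\nu)<\kappa$. Use Model A with $\rho=n^{-\nu}$, $h=n^{\nu-1/2}$ and $m=\lfloor n^{\theta+2\nu}\rfloor$. Then $\Lambda\le n^\theta$ and $\Delta_A\to0$, so $m_n^*(n^\theta)\ge m/3$ for large $n$.

Letting $\nu\uparrow\nu_*$ in the last case completes the proof. □

## References

Bai, Z., Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, *18*, 425–442.

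Barut, E., Fan, J., Verhasselt, A. (2016). Conditional sure independence screening. *Journal of the American Statistical Association*, *111*, 1266–1277.

Chang, J., Tang, C. Y., Wu, Y. (2013). Marginal empirical likelihood and sure independence feature screening. *The Annals of Statistics*, *41*, 2123–2148.

Chang, J., Tang, C. Y., Wu, Y. (2016). Local independence feature screening for nonparametric and semiparametric models by marginal empirical likelihood. *The Annals of Statistics*, *44*, 515–539.

Chen, J., Variyath, A. M., Abraham, B. (2008). Adjusted empirical likelihood and its properties. *Journal of Computational and Graphical Statistics*, *17*, 426–443.

Chen, X., Liu, L., Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces*, Vol. 1 (pp. 317–366). Amsterdam: North-Holland.

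Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, *22*, 238–270.

Eaton, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis*, *20*, 272–276.

Emerson, S. C., Owen, A. B. (2009). Calibration of the empirical likelihood method for a vector mean. *Electronic Journal of Statistics*, *3*, 1161–1192.

Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, *70*, 849–911.

Fan, J., Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *The Annals of Statistics*, *38*, 3567–3604.

Hegde, D., Cockayne, J., Oates, C. J. (2026). Extrapolating from regularised solutions for solving ill-conditioned linear systems in machine learning. arXiv:2606.30328.

Hong, S., Li, W., Pan, G. (2026). High-dimensional precision matrix quadratic forms: Estimation framework for $p>n$. arXiv:2601.03815.

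*How much is left to learn? Predicting model accuracy beyond the learning curve.* Preprint, arXiv:2612.50236.

Hu, Q., Lin, L. (2017). Conditional sure independence screening by conditional marginal empirical likelihood. *Annals of the Institute of Statistical Mathematics*, *69*, 63–96.

Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Marčenko, V. A., Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, *1*, 457–483.

Owen, A. B. (2001). *Empirical likelihood*. New York: Chapman and Hall/CRC.

Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge: Cambridge University Press.

Silverstein, J. W., Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, *54*, 175–192.

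Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, *60*, 901–915.

Verzelen, N., Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, *24*, 3683–3710.

Xia, X., Li, J. (2018). Copula-based partial correlation screening: A joint and robust approach. arXiv:1802.01227.

Zhang, N., Jiang, W., Lan, Y. (2019). Conditional variable screening via ordinary least squares projection. arXiv:1910.11291.
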